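# Stopping rules and spontaneous annealing in the estimation of Gibbsian fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — Younes's stochastic gradient algorithm fits a finite exponential Gibbs model along a single run of the Gibbs sampler. He suggested stopping it when the running mean of the simulated statistic is close to the observed one. We study when this test can be trusted, assuming that the maximum likelihood estimator exists and is unique, and that the steps $\gamma_n$ are nonincreasing with infinite sum. If $\gamma_n=O(\log n/n)$, with any constant, then almost surely the mean converges to the observed statistic if and only if the parameter converges to the estimator. This order is sharp. On one model with four sites and two parameters, whenever $\log n/n\ll\gamma_n=O(n^{-1/2})$, there is a positive probability that the mean converges to the observed statistic while the likelihood tends to $0$. For one-parameter models the test remains valid when $\gamma_n\le n^{-1+o(1)}$, but for each power $n^{-a}$, $0<a<1$, it fails on a large enough three-dimensional Ising model. In both counterexamples the algorithm cools its own sampler at a logarithmic rate.

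**RÉSUMÉ.** — On considère l'algorithme de Younes pour un modèle de Gibbs exponentiel fini admettant un unique estimateur du maximum de vraisemblance, avec des pas décroissants de somme infinie. Si les pas sont $O(\log n/n)$, la convergence de la moyenne des statistiques simulées vers la statistique observée équivaut presque sûrement à celle du paramètre vers l'estimateur. Cet ordre est optimal : au-delà, un recuit spontané peut tromper le test.

## 1. INTRODUCTION

An exponential Gibbsian field on a finite set of sites is a law $\pi_\theta(x)\propto\exp(-\langle\theta,\alpha(x)\rangle)$. Given an observed picture $x_0$, the maximum likelihood estimator $\theta_*$ solves $E_\theta\alpha=\alpha(x_0)$. Younes [15] proposed to solve this equation by alternating one single-site update of the Gibbs sampler [8], which produces $X_{n+1}$, with the correction
$$\theta_{n+1}=\theta_n+\gamma_{n+1}[\alpha(X_{n+1})-\alpha(x_0)].$$
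The method is now also known as persistent contrastive divergence [13].

He proved almost sure convergence for $\gamma_n=1/(nU)$ when $U$ exceeds a constant depending on the model. Since that constant is too large to be usable, he ran the algorithm with larger steps, and suggested in part 6 of [15] two ways of recognizing convergence. The first is to check that the running mean of the $\alpha(X_k)$ is close to $\alpha(x_0)$. The second is to check that the displacement of $\theta_n$ over a window is small compared with the sum of the steps. A normalized form of the first criterion is part of the convergence test of Borisenko, Byshkin and Lomi [6].

We ask whether a run which satisfies these criteria has really found $\theta_*$. The criteria describe the configurations that the sampler visits, whereas the likelihood equation involves all configurations. The two can disagree if $\theta_n$ grows and the sampler slows down.

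We have not found this question treated elsewhere. The later theory ensures convergence through small gains [16], projections [2], [4], or drift conditions [3]. It does not say what can be inferred from a run of the unmodified algorithm outside these conditions. Matching of moments without a correct fit is known for algorithms whose sampler is out of equilibrium by design. These include herding [14], [7], which works at zero temperature, and training with short chains restarted at each iteration [12], [1]. Here the chain is never restarted, its kernels preserve $\pi_{\theta_n}$, and the steps tend to $0$.

The answer depends on the steps, and the critical order is $\log n/n$. In part 4 we show that the running mean is reliable for every model when $\gamma_n=O(\log n/n)$. This covers the steps $1/(nU+n_0)$ for every $U>0$, including values for which the algorithm can diverge. We also give an explicit range of times within which a failing run is detected. When $\gamma_n\le n^{-1+o(1)}$, the running mean remains reliable for one-parameter models, and the second criterion is reliable for all models if the steps in its window add up to $o(\log n)$.

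Part 5 shows that these orders cannot be improved. As soon as $\log n/n\ll\gamma_n=O(n^{-1/2})$, a two-parameter model can sustain a hysteresis cycle of size $\log n$, on which the moments match while the likelihood tends to $0$. With steps $n^{-a}$, $a<1$, a large Ising model can anneal itself onto the observed picture, which deceives short windows as well.

Part 2 fixes the notation and part 3 contains the tools. The two main ones are a bound for Gibbs samplers whose probabilities are distorted in a way depending on the past, and the perceptron cycling theorem [5]. The idea of using the latter to bound the parameters of a moment matching scheme is due to Gelfand, Chen, van der Maaten and Welling [7].

## 2. PRESENTATION OF THE ALGORITHM AND OF THE CRITERIA

### 2.1. The model

Let $D$ be a set of $N$ sites, $E$ a finite set, $\Omega=E^D$ and $\Lambda=\operatorname{card}\Omega$. We are given $\alpha:\Omega\to\mathbb R^\nu$ and $x_0\in\Omega$; the word *model* refers to all these data. Put
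$$v(x)=\alpha(x)-\alpha(x_0),\qquad H_\theta(x)=\langle\theta,v(x)\rangle,\qquad \pi_\theta\propto e^{-H_\theta},\qquad h(\theta)=E_\theta v .$$
Thus $H_\theta(x)\le0$ means that $x$ is at least as probable as the observed picture. As in [15], we assume throughout that $\operatorname{Var}_\theta(\alpha)$ is positive definite and that $h$ has a zero $\theta_*$. Equivalently, $0$ is interior to the convex hull of $v(\Omega)$.

### 2.2. The algorithm

A *fibre* at the site $s$ is the set of all configurations with prescribed values outside $s$. Fix a deterministic sequence of sites $u(n)$, any $R$ consecutive terms of which cover $D$. Fix positive nonincreasing steps $\gamma_n$ such that
$$\tau_n=\gamma_1+\dots+\gamma_n\to\infty\qquad(\tau_0=0).$$
The initial values $\theta_0$ and $X_0$ are arbitrary. At step $n$, given the past $\mathcal F_n$, one draws $X_{n+1}$ from $\pi_{\theta_n}(\cdot\mid F)$, where $F$ is the fibre at $u(n)$ containing $X_n$. One then sets
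$$\theta_{n+1}=\theta_n+\gamma_{n+1}v(X_{n+1}).\tag{1}$$

### 2.3. The two criteria

For deterministic window lengths $1\le p_n\le n$, put
$$A_n=\frac1n\sum_{k=1}^n v(X_k),\qquad w_n=\tau_n-\tau_{n-p_n},\qquad B_n=\frac{\theta_n-\theta_{n-p_n}}{w_n}.\tag{2}$$
The first criterion asks that $A_n$ be small, and the second that $B_n$ be small. In [15] the window length is fixed.

### 2.4. First estimates

Let $\varphi=\max\|v(x)\|$, and let $\mu$ be the largest value of $\|v(x)-v(y)\|$ for $x,y$ in a common fibre. For a fibre $F$ and $y\in F$,
$$e^{-\mu\|\theta-\theta'\|}\le\frac{\pi_\theta(y\mid F)}{\pi_{\theta'}(y\mid F)}\le e^{\mu\|\theta-\theta'\|}.\tag{3}$$
Summation by parts gives, for any vectors $z_k$,
$$\Big\|\sum_{k=n+1}^m\gamma_kz_k\Big\|\le\gamma_{n+1}\max_{n<j\le m}\Big\|\sum_{k=n+1}^jz_k\Big\|.\tag{4}$$
Summing $v(X_k)=(\theta_k-\theta_{k-1})/\gamma_k$ by parts gives the estimate which, for constant steps, underlies herding [14]:
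$$\|A_n\|\le\frac{2}{n\gamma_n}\max_{k\le n}\|\theta_k\|.\tag{5}$$

Finally, consider the convex hulls of the nonempty subsets of $v(\Omega)$, and let $d>0$ be the smallest distance from $0$ to those which do not contain $0$. For $S\subset\Omega$ we then have:

> (6) If a convex combination of the $v(x)$, $x\in S$, has norm less than $d$, then for every $\theta$ some $x\in S$ satisfies $H_\theta(x)\le0$.

When $\nu=1$, $d$ is the smallest nonzero value of $|v|$.

## 3. PRELIMINARY RESULTS

### 3.1. Distorted Gibbs samplers

A Gibbs sampler at fixed parameter is unlikely to be found far above its initial energy. We need this to remain true, uniformly in time, when every transition probability is distorted. The proof compares the law with a concave function of $\pi$, in the manner of Lovász and Simonovits [11]. Its geometrically decreasing slopes recall the weights used for cut-balanced systems in [10].

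**3.1.1. LEMMA.** — *Let $\pi$ be a positive probability on $\Omega$, let $K\ge1$, and let $(s_k)$ be a deterministic sequence of sites. Let $(Y_k)$ be an adapted process with $Y_0=x$. Suppose that $Y_{k+1}$ belongs to the fibre $F$ at $s_k$ containing $Y_k$, and that*
$$K^{-1}\pi(y\mid F)\le P(Y_{k+1}=y\mid\text{past})\le K\pi(y\mid F),\qquad y\in F .$$
*Then, with $M=2^{\Lambda+1}$, for all $k$ and all $S\subset\Omega$,*
$$P(Y_k\in S)\le K^M\pi(S)/\pi(x).$$

**3.1.2. Proof.** — Let $0=t_0<\dots<t_J=1$ be the values of $\pi(S)$ for $S\subset\Omega$, so that $J<2^\Lambda$. Let $\psi$ be the continuous function with $\psi(0)=0$ and slope $K^{2(J-i)}/\pi(x)$ on $[t_{i-1},t_i]$. It is concave, and $t\le\pi(x)\psi(t)\le K^Mt$. It is enough to show that the law $\omega$ of each $Y_k$ satisfies
$$\omega(S)\le\psi(\pi(S))\quad\text{for all }S.\tag{7}$$
This holds for $k=0$.

The law of $Y_{k+1}$ is obtained from that of $Y_k$ by redistributing the mass of each fibre $F$ at $s_k$ according to a probability $\lambda_F$ on $F$. By averaging over the past, $\lambda_F$ lies between $K^{-1}\pi(\cdot\mid F)$ and $K\pi(\cdot\mid F)$. The fibres are disjoint and can be treated one after the other. So we need only show that one such operation $\omega\mapsto\omega'$ preserves (7).

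If $S$ contains $F$ or is disjoint from it, then $\omega'(S)=\omega(S)$. Otherwise put $t=\pi(S)$, $a=\pi(S\cap F)$, $b=\pi(F\setminus S)$ and $q=\lambda_F(S)$. Let $\psi'_+$ be the right slope of $\psi$ at $t$; the left slope is $K^2\psi'_+$. Then
$$\begin{aligned}\omega'(S)&=q\,\omega(S\cup F)+(1-q)\,\omega(S\setminus F)\\&\le q\psi(t+b)+(1-q)\psi(t-a)\\&\le\psi(t)+\psi'_+\,[qb-K^2(1-q)a].\end{aligned}$$
The bracket is nonpositive, because $q\le Ka/(a+b)$ and $1-q\ge K^{-1}b/(a+b)$. ∎

**3.1.3. Application to the algorithm.** — Let $\sigma$ be a stopping time and let $k,r,t$ be fixed. On $\{\sigma\le k\}$,
$$P\Big(\max_{\sigma\le i\le k}\|\theta_i-\theta_\sigma\|\le r,\ \ H_{\theta_\sigma}(X_k)\ge H_{\theta_\sigma}(X_\sigma)+t\ \Big|\ \mathcal F_\sigma\Big)\le\Lambda e^{M\mu r-t}.\tag{8}$$
To see this, modify the sampler so that it uses $\theta_\sigma$ from the first time at which $\|\theta_i-\theta_\sigma\|>r$. This does not change the event. By (3), the lemma applies with $\pi=\pi_{\theta_\sigma}$ and $K=e^{\mu r}$.

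### 3.2. The cycling theorem

The next statement is a form of the perceptron cycling theorem [5]. We include a proof because we need variable steps.

**3.2.1. LEMMA.** — *There is a constant $C_0$, depending only on $v(\Omega)$, with the following property. Let $b>0$, and let $z_{k+1}=z_k+t_kv_k$ be a finite sequence with*
$$\|z_0\|\le b,\qquad0\le t_k\le b,\qquad v_k\in v(\Omega),\qquad\langle z_k,v_k\rangle\le b.$$
*Then $\|z_k\|\le C_0b$ for all $k$.*

**3.2.2. Proof.** — By scaling we may take $b=1$. Suppose there are such sequences, indexed by $j$, whose largest norm $\rho_j$ tends to infinity. Let $z^j$ be a point of norm $\rho_j$ in the $j$-th sequence. Passing to a subsequence, $z^j/\rho_j$ tends to a unit vector $e$.

In the $j$-th sequence, let $k+1$ be the first index with $\langle z_{k+1},e\rangle\ge\langle z^j,e\rangle$. For large $j$ this index is not $0$, and therefore $\langle v_k,e\rangle>0$. We may assume that this $v_k$ does not depend on $j$.

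The vector $z_{k+1}/\rho_j$ has norm at most $1$, and its scalar product with $e$ tends to $1$. Hence it tends to $e$, and so does $z_k/\rho_j$. This gives $\langle z_k,v_k\rangle\to+\infty$, a contradiction. ∎

### 3.3. Runs with a small parameter

We call the steps *slow* if
$$\gamma_n=O(n^{\varepsilon-1})\quad\text{for every }\varepsilon>0.\tag{S}$$
The next lemma is a pathwise form of the mechanism behind [15] and [16]: below a small multiple of $\log n$, the sampler mixes quickly enough. Put $\kappa=1/(40\mu N)$.

**3.3.1. LEMMA.** — *Assume* (S). *Almost surely there is a finite $n_1$ such that, if $\|\theta_n\|\le\kappa\log n$ for a single $n\ge n_1$, then $\theta_k\to\theta_*$ and $A_k\to0$.*

**3.3.2. Proof.** — We first show that, almost surely, for all large $n$ such that $\|\theta_n\|\le2\kappa\log n$,
$$\max_{j\le\lceil\sqrt n\rceil}\Big\|\sum_{k=n+1}^{n+j}[v(X_k)-h(\theta_n)]\Big\|\le n^{2/5}.\tag{9}$$

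Condition on $\mathcal F_n$ and consider the sampler with its parameter frozen at $\theta_n$. Looking at the last visit to each site, as in [8], one sees that its $R$-step transition probabilities are at least $e^{-\mu N\|\theta_n\|}/\Lambda\ge n^{-1/20}/\Lambda$. From any starting point, its total variation distances to $\pi_{\theta_n}$ at successive times therefore add up to $O(n^{1/20})$.

During the $\lceil\sqrt n\rceil$ steps considered, $\|\theta_k-\theta_n\|=O(n^{-9/20})$. Cut these steps into groups of $q=\lfloor n^{1/5}\rfloor$. By (3), the true and frozen samplers, started together at the beginning of a group, can be coupled through it except with probability $O(qn^{-9/20})$. So the sum over one group has conditional expectation
$$O(n^{1/20}+q^2n^{-9/20})=O(n^{1/20}).$$
There are $O(n^{3/10})$ groups, and these expectations add up to $O(n^{7/20})$. The sum over one group is $O(n^{1/5})$. By Azuma's inequality, (9) fails with probability $O(\exp(-cn^{1/10}))$ for some $c>0$, and the Borel–Cantelli lemma applies.

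Now let $n$ be large with $\|\theta_n\|\le\kappa\log n$. Put $t_0=n$, $t_{i+1}=t_i+\lceil\sqrt{t_i}\rceil$ and $g_i=\tau_{t_{i+1}}-\tau_{t_i}=O(t_i^{-9/20})$. As long as $\|\theta_{t_i}\|\le2\kappa\log t_i$, (4) and (9) give
$$\theta_{t_{i+1}}=\theta_{t_i}+g_ih(\theta_{t_i})+r_i,\qquad\|r_i\|=O(t_i^{-11/20}).$$
These bounds on the $r_i$ add up to $O(n^{-1/20})$.

The map $\theta\mapsto\theta+g_ih(\theta)$ fixes $\theta_*$. Its Jacobian $I-g_i\operatorname{Var}_\theta(\alpha)$ has norm at most $1$ when $n$ is large. By induction, all the $\theta_{t_i}$ stay in the ball of centre $\theta_*$ and radius $\|\theta_n-\theta_*\|+1$, on which $\|\theta\|\le2\kappa\log n$.

On this ball $\operatorname{Var}_\theta(\alpha)\ge c'I$ for some $c'>0$. Hence
$$\|\theta_{t_{i+1}}-\theta_*\|\le(1-c'g_i)\|\theta_{t_i}-\theta_*\|+\|r_i\|.$$
Since $\sum g_i=\infty$ and $g_i\to0$, we get $\theta_k\to\theta_*$. Then $h(\theta_{t_i})\to0$, and (9) gives $A_k\to0$. ∎

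## 4. ALMOST SURE RELIABILITY OF THE CRITERIA

Let $\mathcal N$ be the event that $\theta_n$ does not converge to $\theta_*$.

**4.1. THEOREM.** — *Assume* (S). *Almost surely outside $\mathcal N$, we have $A_n\to0$. Moreover there is a constant $K_0$, depending only on the model, such that the following statements hold almost surely on $\mathcal N$, with $J_n=[n,\,ne^{K_0\tau_n}]$.*

*(a) If $\gamma_n\le C\log n/n$ for $n\ge2$, then $\max_{k\in J_n}\|A_k\|>\delta$ for all large $n$. Here $\delta>0$ depends only on the model and on $C$.*

*(b) If $w_n=o(\log n)$, then $\max_{k\in J_n}\|B_k\|\ge d$ for all large $n$.*

*(c) If $\nu=1$, then $\liminf|A_n|\ge d$.*

*In particular, in cases (a) and (c), the events $\{A_n\to0\}$ and $\{\theta_n\to\theta_*\}$ coincide almost surely.*

**4.2. Proof.** — The first assertion follows from lemma 3.3.1. For (a) and (b), we show that a satisfied criterion forces recent visits to configurations about as probable as $x_0$, or more so. After such a visit, (8) prevents the energy from rising much. The cycling theorem turns this bound on the energy into a bound on the parameter, and lemma 3.3.1 concludes.

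Put
$$C_1=2M\mu+2\varphi+4,\qquad\varepsilon=\frac{\kappa}{2C_0C_1},\qquad K_0=\frac{4C_0\varphi}{\kappa}.$$
Call a time $k$ *anchored* if there is $m\le k$ with
$$H_{\theta_m}(X_m)\le\varepsilon\log k,\qquad\max_{m\le i\le k}\|\theta_i-\theta_m\|\le\varepsilon\log k.\tag{10}$$
We divide time into the cells $I_j=\{k:\ j\le\tau_k<j+1\}$, $j\ge0$. Within one cell the parameter moves by at most $\varphi$.

### 4.2.1. First step: the energy at anchored times

Call $k$ *exceptional* if it is anchored and $H_{\theta_k}(X_k)>C_1\varepsilon\log k$. We claim that
$$Z=\sum_{k\text{ exceptional}}\gamma_k<\infty\quad\text{a.s.}\tag{11}$$

Fix $k$ with $\varepsilon\log k\ge\varphi$. For a given cell, let $\sigma$ be its first time $m\le k$ such that $H_{\theta_m}(X_m)\le\varepsilon\log k$, and let $\sigma=\infty$ if there is none. If (10) holds with $m$ in this cell, then $\sigma\le m$ and
$$\max_{\sigma\le i\le k}\|\theta_i-\theta_\sigma\|\le2\varepsilon\log k .$$
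If $k$ is also exceptional, then
$$H_{\theta_\sigma}(X_k)-H_{\theta_\sigma}(X_\sigma)\ge(C_1-2\varphi-1)\,\varepsilon\log k .$$
By (8), these two inequalities hold together with probability at most $\Lambda k^{-3\varepsilon}$.

At most $\tau_k+1=O(k^\varepsilon)$ cells meet $[0,k]$. So $k$ is exceptional with probability $O(k^{-2\varepsilon})$. Since $\gamma_k=O(k^{\varepsilon-1})$, the expectation of $Z$ is finite.

### 4.2.2. Second step: a long stretch of anchored times forces convergence

Let $n$ be large and $m=\lfloor ne^{K_0\tau_n}\rfloor$, so that $m>2n$ and $\log m\ge K_0\tau_n$. Suppose that every $k\in(2n,m]$ is anchored. For $2n\le k\le m$, put
$$z_k=\theta_{2n}+\sum_{\substack{2n<i\le k\\ i\text{ not exceptional}}}\gamma_iv(X_i).$$
Then $\|z_k-\theta_k\|\le\varphi Z$. By (1), $H_{\theta_{k-1}}(X_k)\le H_{\theta_k}(X_k)$. At a non-exceptional time $k\in(2n,m]$ we thus have
$$\langle z_{k-1},v(X_k)\rangle\le C_1\varepsilon\log m+\varphi^2Z.$$
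Also $\|\theta_{2n}\|\le\|\theta_0\|+2\varphi\tau_n$. Lemma 3.2.1 gives
$$\|\theta_m\|\le\varphi Z+C_0\max\big\{\|\theta_0\|+2\varphi\tau_n,\ \gamma_1,\ C_1\varepsilon\log m+\varphi^2Z\big\}\le\frac\kappa2\log m+Z',$$
where $Z'$ is almost surely finite and does not depend on $n$. For large $n$, lemma 3.3.1 then gives convergence. We have proved:

> (12) Almost surely on $\mathcal N$, for all large $n$, some $k\in J_n$ with $k>2n$ is not anchored.

### 4.2.3. End of the proof of (a) and (b)

For (a), choose $\delta$ with $4\delta<d$ and $4C\delta\max(1,\varphi)\le\varepsilon$. Suppose that $\|A_j\|\le\delta$ for $\lfloor k/2\rfloor\le j\le k$. Then any sum of consecutive $v(X_i)$ with indices in $(\lfloor k/2\rfloor,k]$ has norm at most $2\delta k$. By (4),
$$\|\theta_i-\theta_m\|\le4C\delta\log k\qquad\text{for }\lfloor k/2\rfloor\le m\le i\le k.$$
The mean of the $v(X_i)$ over $(\lfloor k/2\rfloor,k]$ has norm at most $4\delta<d$. By (6), some $m$ in this interval has $H_{\theta_k}(X_m)\le0$. Hence $H_{\theta_m}(X_m)\le4C\delta\varphi\log k$, and $k$ is anchored.

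Consequently, if $\|A_j\|\le\delta$ throughout $J_n$, every $k>2n$ in $J_n$ is anchored. Statement (a) follows from (12).

For (b), note that $B_k$ is a convex combination of the $v(X_i)$, $k-p_k<i\le k$. If $\|B_k\|<d$, some $m$ in this window has $H_{\theta_k}(X_m)\le0$. Then $H_{\theta_m}(X_m)\le\varphi^2w_k$, and the parameter moves by at most $\varphi w_k$ in the window. Since $w_k=o(\log k)$, the time $k$ is anchored if it is large, and (12) applies again.

### 4.2.4. The case of one parameter

By lemma 3.3.1, almost surely on $\mathcal N$ we have $|\theta_n|>\kappa\log n$ for all large $n$. The sign of $\theta_n$ is then eventually constant. By symmetry we treat the event $\mathcal N_+$ on which $\theta_n>\kappa\log n$ for all large $n$.

For large $j$ the cell $I_j$ is nonempty, and $\sum_{k\in I_j}\gamma_k\to1$. Let $m_j=\min I_j$. By (S), $m_j$ grows faster than any power of $j$. Let $\sigma_j$ be the first $m\in I_j$ with $v(X_m)\le0$ and $\theta_m>\kappa\log m$, or $\infty$ if there is none. For $k\in I_{j+1}$, (8) with $r=2\varphi$ gives
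$$P(\sigma_j<\infty,\ v(X_k)>0)\le\Lambda e^{2M\mu\varphi}\,m_j^{-\kappa d}.$$
Therefore the variables
$$V_j=\mathbf 1_{\{\sigma_j<\infty\}}\sum_{k\in I_{j+1}}\gamma_k\mathbf 1_{\{v(X_k)>0\}}$$
have an almost surely finite sum. In particular $V_j<1/2$ for large $j$. On $\mathcal N_+$ and for large $j$, $\sigma_j<\infty$ thus implies $\sigma_{j+1}<\infty$.

If $v(X_n)\le0$ held infinitely often, then $\sigma_j$ would be finite for all large $j$. The positive increments of $\theta_n$ would have a finite sum, which is impossible on $\mathcal N_+$. Hence $v(X_n)\ge d$ for all large $n$, and (c) follows. ∎

## 5. SPONTANEOUS ANNEALING

### 5.1. Goals

A parameter of size $\log n$ amounts to a temperature of order $1/\log n$. This is the scale on which an annealing algorithm can stay for ever in a part of the state space [9]. We now show that recursion (1) can maintain such a temperature by itself while satisfying the criteria. Both theorems below hold for every visiting sequence as in 2.2 and every initial condition $(\theta_0,X_0)$.

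**5.2. THEOREM.** — *There is a model with four binary sites and $\nu=2$, satisfying the assumptions of 2.1, with the following property. If*
$$\frac{n\gamma_n}{\log n}\to\infty\qquad\text{and}\qquad\gamma_n=O(n^{-1/2}),\tag{13}$$
*then with positive probability, for all large $n$,*
$$\tfrac14\log n\le\|\theta_n\|\le8\log n,\qquad\pi_{\theta_n}(x_0)\le n^{-1/4}.$$
*On this event $A_n\to0$, and $B_n\to0$ for all windows with $w_n/\log n\to\infty$.*

### 5.3. Remarks on the hypotheses

The second condition in (13) holds for all nonincreasing steps with $\sum\gamma_n^2<\infty$. Suppose that it holds and that $n\gamma_n/\log n$ has a limit in $[0,\infty]$. Theorems 4.1 and 5.2 then say that *$A_n\to0$ almost surely implies $\theta_n\to\theta_*$ in every model if and only if this limit is finite*. For $\gamma_n\sim(\log n)^b/n$, the condition is $b\le1$.

By theorem 4.1 (c), two parameters are necessary in theorem 5.2. Note also that for $\gamma_n\sim(\log n)^2/n$ the second criterion is reliable with short windows but not with $p_n=\lfloor n/2\rfloor$. Longer averaging can thus invalidate the test.

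### 5.4. Proof of theorem 5.2

#### 5.4.1. The model

Take $\Omega=\{0,1\}^4$, $x_0=1111$ and $\alpha(x_0)=0$, so that $v=\alpha$. We define three *wells* $y_j$ and three *passes* $z_j$, with indices modulo $3$:

| $j$ | $y_j$ | $v(y_j)$ | $z_j$ | $v(z_j)$ |
|---|---|---|---|---|
| 1 | 1100 | $(2,0)$ | 0100 | $(-100,102)$ |
| 2 | 0110 | $(-100,50)$ | 0010 | $(0,150)$ |
| 3 | 1010 | $(0,-1)$ | 1000 | $(2,6)$ |

The nine other configurations are *walls*, with $v=(0,10^4)$. Under single-site changes, $y_1z_1y_2z_2y_3z_3$ is a hexagon, and every other neighbour of one of its vertices is a wall. The $v(y_j)$ span the plane and $50v(y_1)+v(y_2)+50v(y_3)=0$. So the assumptions of 2.1 hold.

At $\theta=(\xi,\eta)$, the forward barriers $f_j=H_\theta(z_j)-H_\theta(y_j)$ are
$$f_1=102(\eta-\xi),\qquad f_2=100(\xi+\eta),\qquad f_3=2\xi+7\eta .$$
The backward barriers $H_\theta(z_{j-1})-H_\theta(y_j)$, for $j=1,2,3$, are $6\eta$, $52\eta$ and $151\eta$. On the rectangle
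$$\Gamma=[-14,5]\times[0.7,13],$$
the backward barriers exceed $4$, and each wall is higher than each vertex of the hexagon by more than $4$.

#### 5.4.2. The ideal tour

Let $t_1,t_2,t_3\in[1,3]$, and start from a point $(\xi,r)$ of
$$Q=[-13,0]\times[3/4,4].$$
For $j=1,2,3$ in turn, move with velocity $v(y_j)$ until $f_j=t_j$. With $c=3r-t_1/102$, the successive endpoints are
$$\Big(r-\frac{t_1}{102},\ r\Big),\qquad\Big(-c+\frac{t_2}{50},\ c-\frac{t_2}{100}\Big),\qquad\Big(-c+\frac{t_2}{50},\ r'\Big),$$
where
$$7r'=6r+t_3-\frac{t_1}{51}-\frac{t_2}{25}\in[6r+0.82,\ 6r+3].\tag{14}$$
At the start of the $j$-th segment $f_j>10$. It then decreases, at the rates $204$, $5000$ and $7$ respectively.

By (14) the tour ends in $[-12,-2]\times[0.76,3.9]$, which is interior to $Q$. Even if a segment is prolonged until $f_j=0.9$, the path stays in $[-13,4]\times[0.74,12]$, which is interior to $\Gamma$, and its total duration is less than $20$.

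#### 5.4.3. Three unlikely events

Put $\ell_n=\frac25\log n$. Each step chooses between two configurations. Let the *cost* $c_k$ of step $k$ be the energy of the chosen one minus that of the other, computed at $\theta_k$. For $t>0$ we have $P(c_k\ge t\mid\mathcal F_k)\le e^{-t}$. We bound the probabilities of three events, conditionally on $\mathcal F_n$ and for large $n$.

- $E_n^1$ is the event $c_n\ge3\ell_n$. Its probability is at most $n^{-6/5}$.

- $E_n^2$ is the event that $\sum\gamma_{k+1}\mathbf 1_{\{c_k\ge\ell_n/2\}}>1$, where the sum is over the $k\ge n$ with $\tau_k\le\tau_n+\log^2n$. The exponential Chebyshev inequality with parameter $1/\gamma_n$ bounds its probability by
$$\exp\big(-[1-(e-1)n^{-1/5}(\log^2n+\gamma_1)]/\gamma_n\big)\le\exp(-1/(2\gamma_n)).$$

- $E_n^3$ is the event that, for some $j$ and all $k\in[n,n+\lceil\sqrt n\rceil]$,
$$X_k\in\{y_j,z_j\},\qquad\theta_k/\ell_k\in\Gamma,\qquad f_j(\theta_k)\le1.1\,\ell_n .$$

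To bound the last one, let $s_j$ be the site where $y_j$ and $z_j$ differ, and $s_j'$ the site where $z_j$ and $y_{j+1}$ differ. Any $2R$ consecutive steps contain a visit to $s_j$ followed by a visit to $s_j'$, with neither site visited in between. While the three conditions hold, the first visit selects $z_j$ with probability at least $n^{-0.44}/2$. Each intermediate step keeps $z_j$ with probability at least $1/2$, and the visit to $s_j'$ selects $y_{j+1}$ with probability at least $1/2$. So the probability of $E_n^3$ is at most
$$3\,(1-2^{-2R}n^{-0.44})^{\lfloor\sqrt n/(2R)\rfloor}.$$

The three bounds are summable. If $n_0$ is large, then whatever the history up to $n_0$, with probability at least $1/2$ none of these events occurs for $n\ge n_0$. We assume this in the next paragraph.

#### 5.4.4. The algorithm follows the tour

Suppose that $n\ge n_0$ and
$$X_n=y_1,\qquad\theta_n/\ell_n\in Q.\tag{15}$$
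We show that (15) holds again at a later time, and that $\theta_k/\ell_k\in\Gamma$ meanwhile. Write $\ell=\ell_n$. The implied constants below do not depend on $n$.

By (13), $\tau_{2n}-\tau_n\ge n\gamma_{2n}\gg\ell$. So the times $k\ge n$ with $\tau_k\le\tau_n+30\ell$ are less than $2n$, and they satisfy $\ell_k=\ell+O(1)$.

Stage $j$ begins at a time $m$ with $X_m=y_j$ and with $\theta_m/\ell$ within $O(1/\ell)$ of the start of the $j$-th ideal segment. Follow it until the first time at which one of the following happens:

1. the sampler leaves $\{y_j,z_j\}$;
2. $f_j(\theta_k)\le0.9\,\ell$;
3. $\theta_k/\ell_k\notin\Gamma$ or $\tau_k>\tau_n+30\ell$.

Whenever the sampler is at $z_j$ during this stage, the last visit to $s_j$ took place within the stage, at most $R$ steps earlier, and had cost at least $\ell/2$. Since $E_n^2$ does not occur, the steps $\gamma_k$ spent at $z_j$ add up to at most $R$. Hence, throughout the stage,
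$$\theta_k=\theta_m+(\tau_k-\tau_m)\,v(y_j)+O(1).$$
By 5.4.2, alternative 3 cannot end the stage.

Suppose that $f_j(\theta_k)$ first drops below $\ell$ at a time $m'$. Over the next $\lceil\sqrt{m'}\rceil$ steps the parameter moves by $O(1)$, by (13). Since $E^3_{m'}$ does not occur, the sampler leaves $\{y_j,z_j\}$ during these steps. In all cases, therefore, the stage ends by alternative 1, with $f_j\ge\ell-O(1)$.

No event $E_k^1$ occurs, so the sampler cannot move to a wall or to $z_{j-1}$. It thus goes from $z_j$ to $y_{j+1}$. The last visit to $s_j$ selected $z_j$ at a cost below $3\ell+O(1)$, so $f_j\le3\ell+O(1)$ at the end of the stage.

Up to an error $O(1/\ell)$, the normalized parameter has described the $j$-th ideal segment for some $t_j\in[1,3]$. After three stages the sampler is at $y_1$, and $\theta_k/\ell_k$ is within $O(1/\ell)$ of $[-12,-2]\times[0.76,3.9]$. So (15) holds again, provided $n_0$ is large.

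#### 5.4.5. End of the proof

Every finite path compatible with the visiting sequence has positive probability, and any configuration can be reached from any other in $R$ steps. Consider the following path. It goes to $y_2$ and stays there until $\tau_k\ge\ell_{n_0}/50$, which happens before $n_0/2$ by (13). It then waits at $x_0$, where the parameter does not move, and goes to $y_1$ during the last $R$ steps before $n_0$. Along this path $\theta_{n_0}=(-2,1)\ell_{n_0}+O(1)$, so (15) holds at $n_0$.

With positive probability, then, $\theta_n/\ell_n\in\Gamma$ for all $n\ge n_0$. This gives the bounds on $\|\theta_n\|$, and
$$\pi_{\theta_n}(x_0)\le\frac{\pi_{\theta_n}(x_0)}{\pi_{\theta_n}(y_3)}\le e^{-0.7\ell_n}\le n^{-1/4}.$$
Finally $A_n=O(\log n/(n\gamma_n))$ by (5), and $B_n=O(\log n/w_n)$ by (2). ∎

### 5.5. Power steps and the Ising model

We now show that (S) cannot be replaced in theorem 4.1 (b) and (c) by any fixed power $n^{-a}$ with $a<1$. Take $D=(\mathbb Z/2L\mathbb Z)^3$ and $E=\{0,1\}$, and let $\alpha(x)$ be the number of pairs of nearest neighbours with different colours. Let $x_0$ be black on $L$ consecutive horizontal layers and white on the $L$ others. Since $\min\alpha<\alpha(x_0)<\max\alpha$, the assumptions of 2.1 hold.

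**5.5.1. THEOREM.** — *Let $\gamma_n=\gamma n^{-a}$ with $\gamma>0$ and $0<a<1$, and let $L>1+(1-a)^{-2}$. Suppose that $p_n/\log n\to\infty$ and that $p_n\le n/2$ for large $n$. With positive probability,*
$$\frac{\theta_n}{\log n}\to\frac{1-a}4,\qquad A_n\to0,\qquad B_n\to0,\qquad\pi_{\theta_n}(x_0)\to0,$$
*and $X_n=x_0$ for a set of times of density one.*

**5.5.2. The energy near the observed picture.** — Let $S(x)$ be the set of sites where $x$ differs from $x_0$. If $1\le|S(x)|\le L-1$, then:

(i) $v(x)\ge4\sqrt{|S(x)|}$;

(ii) some site of $S(x)$ can be flipped without increasing $\alpha$.

For (i), each vertical line still carries both colours. It therefore has at least two disagreeing pairs, as in $x_0$. Each horizontal line meeting $S(x)$ gains at least two. A layer containing $k$ sites of $S(x)$ has at least $2\sqrt k$ such lines, and we sum over the layers.

For (ii), take a half of the picture which meets $S(x)$. It contains a layer meeting $S(x)$ next to a layer which does not. In the former there is a row meeting $S(x)$ next to a row which does not. In that row there is a site of $S(x)$ next to a site outside $S(x)$. This site disagrees with at least three of its six neighbours, which proves (ii).

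Note also that flipping a site of $x_0$ adjacent to an interface increases $\alpha$ by exactly $4$.

**5.5.3. Proof of theorem 5.5.1.** — Let $W=\{x:|S(x)|\le L-2\}$. Choose $\beta<(1-a)/4$ with $4\beta\sqrt{L-1}>1$. For large $n_0$, with positive probability,
$$X_{n_0}=x_0,\qquad\theta_{n_0}\ge\beta\log(2n_0).$$
Indeed, it suffices to wait at a configuration with $v>0$ until time $n_0-R$ and then go to $x_0$. We condition on such a history. Let $\rho$ be the first $k\ge n_0$ with $X_k\notin W$ or $\theta_k<\beta\log k$. By (i), the parameter is nondecreasing while the sampler is in $W$. Below, $c$ denotes positive constants independent of $n$ and $n_0$.

*Returns to $x_0$.* Consider the rule which makes a flip if it lowers $\alpha$, or if it preserves $\alpha$ and reduces $S(x)$, and refuses it otherwise. When $\theta_k\ge0$, a step obeys this rule with probability at least $1/2$. Each flip made under the rule decreases $(\alpha,|S|)$ lexicographically. By (ii), there is such a flip within any $R$ steps spent in $W\setminus\{x_0\}$ under the rule.

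Starting at any time before $\rho$, the sampler therefore reaches $x_0$ or time $\rho$ within $R\Lambda$ steps with probability at least $2^{-R\Lambda}$. This waiting time has a uniform geometric tail, and its mean is at most a constant $T$. In particular,
$$P\big(k<\rho\text{ and }X_k\ne x_0\text{ for all }n<k\le n+\log^2n\big)\le e^{-c\log^2n}.\tag{16}$$

*High excursions.* Let $\Delta_k$ be the positive part of the change of $\alpha$ at step $k$ if $k<\rho$, and $0$ otherwise. Put $t=\beta\log n-2\log\log n$. A flip which raises $\alpha$ by $j$ has probability at most $e^{-j\theta_k}$. For $k\ge n$ this gives $E(e^{t\Delta_k}\mid\mathcal F_k)\le1+\log^{-2}n$. Hence
$$P\Big(\sum_{n\le k\le n+\log^2n}\Delta_k\ge4\sqrt{L-1}\Big)\le n^{-4\beta\sqrt{L-1}+o(1)}.\tag{17}$$

*Growth of the parameter.* Let $0<\beta'<(1-a)/4$. For large $n\ge2n_0$,
$$P\big(X_k\in W\text{ and }0\le\theta_k\le\beta'\log n\text{ for all }n/2\le k\le n\big)\le\exp(-cn^{1-4\beta'}).\tag{18}$$
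Indeed, while these conditions hold, each group of $2R$ steps contains a time spent away from $x_0$ with conditional probability at least $n^{-4\beta'}/2$, because it visits a site adjacent to an interface. Except with the probability stated, there are at least $cn^{1-4\beta'}$ such times. They raise the parameter by at least $cn^{1-a-4\beta'}\gg\log n$, which contradicts the conditions.

*Confinement.* Suppose that $\rho<\infty$. If $X_\rho\notin W$, then $v(X_\rho)\ge4\sqrt{L-1}$, and the event in (16) or that in (17) occurs with $n$ equal to the last visit to $x_0$ before $\rho$. If $X_\rho\in W$, monotonicity of the parameter shows that $\rho>2n_0$ and that the event in (18) occurs with $n=\rho$ and $\beta'=\beta$. The three bounds are summable, so $\rho=\infty$ has positive probability when $n_0$ is large. The remaining statements hold almost surely on this event.

*The cooling rate.* By (18) and the Borel–Cantelli lemma, $\liminf\theta_n/\log n\ge(1-a)/4$. By (16), an excursion from $x_0$ beginning at a large time $k$ adds $O(\gamma_k\log^2k)=o(1)$ to the parameter. Let $\beta''>(1-a)/4$. The probability that an excursion begins at $k$ with $\theta_k\ge\beta''\log k$ is at most $k^{-4\beta''}$, and
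$$\sum_k\gamma_k\,k^{-4\beta''}\log^2k<\infty.$$
Such excursions thus have a finite total contribution. Considering the last excursion begun before $n$ with $\theta_k<\beta''\log k$, if there is one, we get $\theta_n\le\beta''\log n+O(1)$. This proves the first limit. Comparison with a constant picture gives $\pi_{\theta_n}(x_0)\le e^{-\theta_n\alpha(x_0)}\to0$.

*The criteria.* Fix $\eta>0$ and an integer $b\ge T/\eta$. In a block of $b$ steps starting at a large time $m$, the conditional expectation of the number of times $k<\rho$ with $X_k\ne x_0$ is at most
$$T+b^2m^{-4\beta}\le2\eta b.$$
By Azuma's inequality, for large $n$ the proportion of such times in $(n-p_n,n]$ exceeds $3\eta$ with probability at most $\exp(-c\eta^2p_n/b)$. This is summable, so the proportion tends to $0$. The steps in the window differ by a factor at most $2^a$, whence $B_n\to0$. The same estimate with $p_n=\lfloor n/2\rfloor$ shows that $X_n=x_0$ on a set of density one, and therefore $A_n\to0$. ∎

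## 6. SOME PRACTICAL REMARKS ON THE STOPPING RULES

Theorem 4.1 (a) gives a test on a finite portion of the run: accept if $\|A_k\|\le\delta$ throughout $J_n$. For the steps $1/(nU+n_0)$, the right end of $J_n$ is of order $n^{1+K_0/U}$. By dominated convergence, for every $\eta>0$,
$$P\Big(\text{accept and }\sup_{k\ge n}\|\theta_k-\theta_*\|>\eta\Big)\to0,\qquad P(\text{reject and }\theta_k\to\theta_*)\to0.$$
These guarantees are asymptotic. The constants $\delta$ and $K_0$ come from lemmas 3.1.1 and 3.2.1 and are not numerically useful for a large picture. For $\nu\ge2$ we do not claim that one isolated small value of $A_n$ certifies anything.

Failing runs do exist with these steps. In the Ising model of 5.5, let $x$ be the half-black picture, and take instead an observation with $0<\alpha(x_0)<\alpha(x)$. While the sampler stays at $x$, its probability of leaving at step $n$ is $O(n^{-4v(x)/U})$. If $U<4v(x)$, it stays there for ever with positive probability. The running mean plainly detects this failure, and theorem 4.1 says that for these steps it almost surely detects all the others.

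The second criterion should be used with a growing window, so that it also accepts convergent runs. Suppose that (S) holds, that $\gamma_n/\gamma_{2n}$ is bounded, and that $p_n=\lfloor n^{3/4}\rfloor$. Then (4) and (9) give $B_n\to0$ almost surely outside $\mathcal N$. Since $w_n\to0$, theorem 4.1 (b) applies on $\mathcal N$. This criterion therefore characterizes convergence even for the steps $\gamma_n\sim(\log n)^b/n$ with $b>1$, where the running mean does not.

With steps $n^{-a}$ neither criterion is safe on its own. In theorem 5.5.1 the sampler returns the observed picture almost all the time, while the fitted law concentrates on the two constant pictures. The failure shows in a logarithmic drift of $\theta_n$, which is best seen by plotting the parameter against $\log n$.
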